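# A (1 − 1/e − ε)-Approximation for Merging Terminals under a Node Weight Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for node weighted Steiner trees measure progress by the number of components into which the terminals are still divided. We ask how far a given budget can reduce this number. For set cover the corresponding problem is maximum coverage, whose threshold is $1-1/e$. The analysis of Guha and Khuller's $1.35\ln k$ algorithm yields about $0.523$ of the possible merges, in the special case where the budget pays for a whole Steiner tree.

For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that stays within any given budget and makes at least $1-1/e-\varepsilon$ times the optimal number of merges. The constant $1-1/e$ is best possible unless P = NP.

The usual argument for maximum coverage is not available. We show that, for some $\delta>0$, it is NP-hard to find a tree whose weight per merge is within a factor $1+\delta$ of that of an optimal Steiner tree. Our algorithm combines branch-spiders with a rule for undoing earlier purchases.

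## 1. Introduction

In the node weighted Steiner tree problem we are given a graph with nonnegative node weights and a set of $k$ terminals, and we seek a lightest connected subgraph containing the terminals. Klein and Ravi [9], building on Rayward-Smith [13], obtained a factor of $2\ln k$ by repeatedly contracting a spider of minimum ratio. Guha and Khuller [6] introduced branch-spiders and bramble-spiders, and brought the factor arbitrarily close to $1.35\ln k$.

Both analyses control the whole run. After spending $x$ times the optimum, roughly $ke^{-x/\alpha}$ components remain, where $\alpha$ is $2$ or $1.35$. For set cover one has $\alpha=1$. This suggests the following problem.

**Budgeted merging.** Given a budget $B$, buy nodes of total weight at most $B$ so as to reduce the number of components containing terminals as much as possible.

When $B$ is the weight of an optimal Steiner tree, the analysis in [6] gives a fraction of about $1-e^{-1/1.35}\approx0.523$ of the possible reduction. A better factor for the Steiner tree problem would not by itself improve this, since it says nothing about what the first $B$ units of weight achieve.

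We show that the approximation threshold of budgeted merging is exactly $1-1/e\approx0.632$. The algorithm works for every budget. It is polynomial for fixed $\varepsilon$, but not practical.

The starting point is the inequality
$$1/2<1-1/e<2/3 .$$
A branch of a spider with one or two terminals loses at least half its merges when separated from the center. These are exactly the branches that the matching procedure of [6] handles optimally. A branch with three or more terminals is hard to optimize, but it keeps at least two thirds of its merges without the center. The remaining difficulty is that earlier purchases can obstruct such branches. We therefore allow small components to be taken apart and rebuilt, subject to a fee.

We know of no earlier algorithm for budgeted merging in general node weighted graphs. A geometric version was studied for relay placement [10]. The budgeted Steiner problems of [1, 11] ask for a single tree of large prize, and [15] studies budgeted forests with edge costs and a penalty per component.

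Several ingredients are borrowed. The matching procedure and the decomposition argument are from [6]. Optimal trees on boundedly many terminals were used in [2, 14]. The payments to centers follow dual fitting for facility location [7], and the guessing of large parts follows budgeted coverage [8]. The rebuilding rule and its analysis are, to our knowledge, new.

Section 2 gives the decomposition and Section 3 the algorithm. The approximation factor is proved in Section 4, with one calculation left to Appendix A. Section 5 contains the lower bounds.

## 2. Preliminaries

Let $G$ have nonnegative rational node weights $w$ and a terminal set $S$ with $|S|=k$. Terminals have weight zero and are always present. As in [6], we attach pendant copies so that terminals have degree one. We write $\rho=1-1/e$ and $x^+=\max(x,0)$. An optimal Steiner tree on a bounded number of terminals can be found in polynomial time [4].

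**Definition 1:** The number of *merges* made by a node set $X$ is $k$ minus the number of components of $G[S\cup X]$ that contain a terminal. We write $m^*$ for its maximum subject to $w(X)\le B$.

The first lemma is the procedure of [6, Section 3], applied to a partition of the terminals.

**Lemma 2.1:** *Given a partition of $S$, a node $v$ and an integer $\ell\ge2$, we can find in polynomial time a connected set containing terminals from $\ell$ distinct parts (if one containing $v$ exists), and a charge at least its weight, with the following property. Suppose that trees containing $v$, of weights $c_1,c_2,\dots$ not counting $v$, each reach one or two designated terminals. Suppose there are $\ell$ designated terminals, all in distinct parts. Then the charge is at most $w(v)+\sum c_i$.*

*Proof:* Give each pair of parts the least weight, not counting $v$, of a tree containing $v$ and a terminal of each. Find a minimum weight matching of size $\lfloor\ell/2\rfloor$. For odd $\ell$, also try each part as an extra leg. Charge $w(v)$ plus the weights used. The trees with one designated terminal can be paired up, leaving at most one, which gives the bound. □

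Fix integers $r\ge3$ and $q\ge100r$.

**Definition 2:** A *block system* is a partition of $S$ into *blocks* of fewer than $r$ terminals. Each block $Q$ comes with a tree containing it, of weight $c(Q)$. Some blocks are collected into disjoint *groups*. A group has between $r$ and $q$ terminals, and a *center* adjacent to the trees of all its blocks.

The *value* of $Q$ is $|Q|$ if it lies in a group, and $|Q|-1$ otherwise. The *weight* of the system is $\sum_Qc(Q)$ plus the sum over groups of the weight of the center.

**Lemma 2.2:** *There is a set $C$ of at most $2m^*/q$ nodes with the following property. After the weights in $C$ are set to zero, there is a block system of value at least $m^*$ and weight at most $B-w(C)$, with at most $2m^*/r$ groups.*

*Proof:* Take a spanning forest of an optimal solution. A tree with at least one and fewer than $r$ terminals becomes a block.

Root every larger tree at a non-terminal. Repeatedly cut off a deepest node $v$ whose subtree has at least $r$ terminals. The subtrees of its children that contain terminals form a group with center $v$. When fewer than $r$ terminals remain, they form one more block of the last group, since the remaining tree is adjacent to its center. All these trees and centers are disjoint, and the total value is at least $m^*$.

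The groups contain at most $2m^*$ terminals in all. Let $C$ consist of the centers of groups with more than $q$ terminals. Split each such group into groups of between $r$ and $3r$ terminals, which share the now weightless center. □

## 3. Algorithm for Budgeted Merging

The main subroutine raises a *price* $\theta$ from zero and maintains a partition of $S$ into *pieces*. Each piece $K$ carries a connected node set containing it, and a charge $\mathrm{cost}(K)$ at least the weight of that set. The sets of different pieces may overlap. Let $M$ be $k$ minus the number of pieces. Buying all the sets makes at least $M$ merges.

Let $g_\theta(Z)$ be the number of pieces that meet $Z\subseteq S$ when the price is $\theta$. Define
$$\pi(K)=\theta(|K|-1)-\mathrm{cost}(K),\qquad d(Z)=\int_0^\theta\big(|Z|-g_{\theta'}(Z)\big)\,d\theta',\qquad h(K)=\big(\pi(K)-d(K)\big)^+ .$$
We call $\pi(K)$ the *profit* of $K$ and $h(K)$ its *windfall*. The windfall is the part of the profit not earned by keeping the terminals of $K$ together while the price rose. Let $\Pi$ and $H$ be the sums of $\pi$ and $h$ over all pieces.

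There are two kinds of *moves*.

- A **join** merges $\ell\ge2$ pieces by a connected set containing a terminal of each, and adds the charge of this set to their charges. The set is either an optimal Steiner tree on $\ell\le r$ terminals, charged its weight, or the output of Lemma 2.1 for some $v$ and some $\ell\le q$.
- A **rebuild** takes a union $Z$ of pieces with $|Z|\le100r$ and repartitions it into fewer parts. Each new part gets an optimal Steiner tree and is charged its weight. The old charges are cancelled.

**Definition 3:** A move is *admissible* if the changes it causes at the current price satisfy $\Delta\Pi\ge0$ and $\Delta\Pi\ge\Delta H/5$.

**Subroutine Sweep**

**Step 1.** Set $\theta=0$ and make every terminal a piece of charge zero.

**Step 2.** While some move is admissible, make one.

**Step 3.** Raise $\theta$ to the least price at which a move is admissible, and go to Step 2. If there is no such price, the pieces stay as they are at all higher prices.

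Every move raises $M$ by at least $1$ and at most $q-1$, so there are fewer than $k$ moves. For fixed $r$ there are polynomially many candidate moves.

Between moves, a candidate's $\Delta\Pi$ is linear in $\theta$, and its $\Delta H$ is convex and piecewise linear. So its admissible prices form a computable closed interval. Each new price solves a linear equation whose leading coefficient is an integer of size $O(k)$, and whose constant term is an integer combination of weights and earlier prices. Thus bit lengths remain polynomial.

**Budgeted Merging Algorithm**

Let $r=\max(3,\lceil1/\varepsilon\rceil)$.

**Step 1.** For every family of disjoint terminal sets with at most $200r/\varepsilon$ terminals in all, compute their optimal Steiner trees. Record the union if its weight is at most $B$.

**Step 2.** For every $q$ with $100r\le q\le k$, and every set $C$ of at most $2/\varepsilon$ nodes with $w(C)\le B$, set the weights in $C$ to zero and run Sweep. Record the state just before the total charge first exceeds $B-w(C)$, or the final state if this never happens.

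**Step 3.** Output the recorded solution with the most merges.

**Theorem 3.1:** *For fixed $\varepsilon>0$, the algorithm runs in polynomial time and returns a set of weight at most $B$ that makes at least $(1-1/e-3\varepsilon)m^*$ merges.*

The theorem rests on the following lemma, which is proved in Section 4.

**Lemma 3.2:** *Consider any block system of value $m$ and weight $W$, with $n_0$ groups. Whenever Sweep arrives at a price $\theta>0$,*
$$\Pi\ge\theta(\rho m-n_0)-W .$$

*Proof (of Theorem 3.1):* All recorded solutions have weight at most $B$. If $m^*\le100r/\varepsilon$, Step 1 finds an optimum. Otherwise consider $q=\lceil\varepsilon m^*\rceil$ and the set $C$ of Lemma 2.2, and put $B'=B-w(C)$. Moves do not decrease $\Pi$, so every state at a price $\theta>0$ satisfies
$$\theta M-(\text{total charge})\ge\theta(\rho-2\varepsilon)m^*-B' .$$

Suppose that some move takes the total charge above $B'$. It occurs at a positive price, and after it $M>(\rho-2\varepsilon)m^*$. Before it, $M$ was smaller by at most $q-1<\varepsilon m^*$. If there is no such move, divide by $\theta$ and let $\theta\to\infty$. □

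**Corollary 3.3:** *For fixed $\varepsilon>0$ and any positive integer $j$, we can find a set of weight at most $jB$ making at least $\big(1-(1/e+\varepsilon)^j\big)m^*$ merges, in time polynomial in $j$ and the input size.*

*Proof:* Run the algorithm $j$ times with parameter $\varepsilon/3$, contracting the components that contain terminals after each run. If $m$ merges have been made, the original optimum still makes at least $m^*-m$ more. □

Thus, at whole multiples of the budget, the constant $1.35$ in the bound $e^{-x/1.35}$ can be replaced by any constant above $1$.

## 4. Proof of Approximation Factor

We prove Lemma 3.2. By scaling the weights, we may assume that the price in question is $1$. We ignore the finitely many prices at which a move is made, and the prices $c(Q)/l$ for integers $1\le l<r$. At every other price no move is admissible.

### 4.1. Consequences of the rule

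Between moves, $\Pi$ grows at rate $M$ and every windfall is constant. Hence the *surplus*
$$\sigma(\theta)=\Pi(\theta)-\int_0^\theta M$$
is the sum of $\Delta\Pi$ over the moves so far. It is nondecreasing, and $\sigma\ge H/5$ throughout.

The function $d$ is superadditive on disjoint sets. So a move that replaces several pieces by a single one, with $\Delta\Pi\ge0$, has $\Delta H\le\Delta\Pi$. Such a move is therefore admissible exactly when $\Delta\Pi\ge0$.

**Lemma 4.1:** *If a set $Z$ of at most $r$ terminals lies in a connected set of weight at most $c$, then $g_\theta(Z)\le1+\lfloor c/\theta\rfloor$.*

*Proof:* If $Z$ meets $g\ge2$ pieces, the join on one terminal of $Z$ from each is not admissible. So $\theta(g-1)<c$. □

**Lemma 4.2:** *Suppose that at price $\theta_1$ the block $Q$ is a union of $g\ge2$ pieces. Then there is a $z$ with $0\le z<c(Q)-(g-1)\theta_1$ such that $g_\theta(Q)\le g+\lfloor z/\theta\rfloor$ at every price $\theta$.*

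*Proof:* Let $z$ be the total charge of these pieces. Rebuilding $Q$ as one piece is not admissible, which bounds $z$. Apply Lemma 4.1 to each of the $g$ pieces and add. □

### 4.2. Dividing the profit among the blocks

For a block $Q$ write $t=|Q|$, $c=c(Q)$ and $g=g_\theta(Q)$. Call $Q$ *critical* if it lies in a group, $t\ge3$ and $c>2/e$. For a critical block put $\theta_0=c/(t-1)$, and call it *active* when $\theta>\theta_0$.

At each price, form the bipartite graph that joins every block to the pieces it meets. Call its components *clusters*. We choose a rooted spanning tree in each cluster.

- **(a)** If the cluster has a cycle, delete an edge $QK$ of the cycle. Take a spanning tree of what remains and root it at $Q$.
- **(b)** Otherwise, if some block is not critical, is not active, or has $g=1$, root the cluster at such a block.
- **(c)** Otherwise, root it at a uniformly random block.

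Every piece is *owned* by its parent. Let $o$ be the number of pieces that $Q$ owns. Then $o\le g-1$, unless $Q$ is the root of a cluster of type (b) or (c).

A cluster of type (c) with at most 100 blocks is *short*. A block that forms a cluster of type (c) by itself is *alone*. For an active critical block with $g\ge2$ we have
$$\Pr[o=g]\le\tfrac12\ \text{ unless it is alone},\qquad \Pr[o=g]\le\tfrac1{100}\ \text{ unless its cluster is short}.\tag{1}$$

For each block define
$$a(\theta)=t-\mathbb E[o],\qquad A(\tau)=\int_0^\tau a .$$
Every piece has one owner, so $\sum_Qa=M$. Therefore $\Pi(1)=\sum_QA(1)+\sigma(1)$.

For a block in a group and $\theta\ge1/e$, define its *payment*
$$p(\theta)=\mathbb E\big[(o-c/\theta)^+\,\mathbf 1_{o\le2}\big].$$
In all other cases let $p=0$.

**Lemma 4.3:** *For a group with center $v$, the sum of $\int_0^1p$ over its blocks is at most $w(v)+1$.*

*Proof:* Fix the price and the owners. Take the blocks of the group with $c/\theta<o\le2$. In each, designate one terminal from every piece that it owns. These $\ell\le q$ terminals lie in distinct pieces.

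If $\ell\ge2$, the join supplied by Lemma 2.1 is not admissible, so $w(v)+\sum c>\theta(\ell-1)$. Hence $\sum(o-c/\theta)\le w(v)/\theta+1$, which also holds for $\ell\le1$. Take expectations and integrate over $[1/e,1]$. □

For a critical block define
$$L(\theta)=\big(t-1-\lfloor c/\theta\rfloor\big)^+,\qquad D(\tau)=\int_0^\tau L,\qquad N(\tau)=\big((t-1)\tau-c\big)^+ .$$
By Lemma 4.1, $a\ge t-g\ge L$. So $A\ge d(Q)\ge D$, and clearly $N\ge D$.

Let $U=U_Q$ be the set of prices in $[3/4,1]$ at which the cluster of $Q$ is short. It is empty if $Q$ is not critical.

**Lemma 4.4:** $\displaystyle\sum_Q\int_{U_Q}\Big(\tfrac45N+\tfrac15D-A\Big)\le\sigma(1)$.

*Proof:* Consider a short cluster at price $\tau$, with $j$ blocks and terminal set $Z$. It is a tree in which every block has degree at least two, so it has at least $j+1$ pieces. Rebuilding $Z$ into its blocks is therefore a move, and this move is not admissible.

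Let $\Pi_Z$ and $H_Z$ be the total profit and windfall of the pieces in $Z$. Sums below are over the blocks of the cluster. At any earlier price, every piece owned by one of these blocks met $Z$. Hence $d(Z)\le\sum A$, and by superadditivity
$$\Pi_Z\le H_Z+\sum A .$$

After the rebuild, block $Q$ would have some profit $N'\ge N$ and windfall at most $N'-D$. There are two possibilities.

If $\Delta\Pi<\Delta H/5$, then
$$\sum N'-H_Z-\sum A<\tfrac15\Big(\sum(N'-D)-H_Z\Big).$$
If $\Delta\Pi<0$, then $\sum(N-A)<H_Z$, and we use $D\le A$. In both cases
$$\sum\Big(\tfrac45N+\tfrac15D-A\Big)\le\tfrac45H_Z .$$

Summing over the short clusters gives at most $\frac45H(\tau)\le4\sigma(\tau)\le4\sigma(1)$. Now integrate over $[3/4,1]$. □

Define the *share* of $Q$ by
$$\Phi(Q)=A(1)+\int_0^1p+\int_U\Big(\tfrac45N+\tfrac15D-A\Big).$$
By Lemmas 4.3 and 4.4,
$$\Pi(1)\ge\sum_Q\Phi(Q)-\sum_{\text{groups}}\big(w(v)+1\big).$$
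So Lemma 3.2 follows from the next statement.

**Lemma 4.5:** *Every block satisfies $\Phi(Q)+c\ge\rho\cdot\mathrm{value}(Q)$.*

### 4.3. The share of a block

If $Q$ is in no group, then $a\ge t-1-c/\theta$. If $Q$ is in a group but is not critical, then $o\le g\le2$ for $\theta>1/e$, and so $a+p\ge t-c/\theta$. In both cases $a\ge0$, and integrating over $[1/e,1]$ proves the lemma.

From now on $Q$ is critical. Let $I=(\theta_0,c)\cap(0,1)$. We compare $a$ with the rate $b=L+\frac12\mathbf 1_I$. Put
$$\Psi(\tau)=\tfrac45N(\tau)+\tfrac15D(\tau)-\int_0^\tau b=\int_{I\cap(0,\tau)}\Big(\tfrac45\lfloor c/\theta\rfloor-\tfrac12\Big)d\theta\ \ge0,$$
and let $\omega(\theta)=1-|U\cap(\theta,1]|$. Changing the order of integration gives
$$\Phi(Q)=\int_0^1b+\int_0^1\omega\,(a-b)+\int_0^1p+\int_U\Psi .\tag{2}$$
Since $U\subseteq[3/4,1]$,
$$\max(\theta,\tfrac34)\le\omega(\theta)\le1,\qquad 0\le\omega(\theta)-\omega(0)\le(\theta-\tfrac34)^+ .\tag{3}$$
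Outside $I$ we have $a\ge L=b$.

**Case 1: $t=3$.** We need $\Phi(Q)+c\ge3\rho$, where $3\rho<1.8964$. If $c\ge2$, then $U$ is empty and there is nothing to prove. So let $c<2$.

On $I$ we have $\theta>c/2>1/e$, $g\le2$ and $b=3/2$. Let $x=\Pr[o=2]$ and $\lambda(\theta)=\min(1,c)\,(2-c/\theta)$. The inequality $\theta+y^2/\theta\ge2y$, with $y=\min(1,c)$, gives $0\le\lambda\le\theta\le\omega$. Also $a\ge2-x$ and $p\ge x\lambda$. Hence on $I$,
$$\omega(a-b)+p\ \ge\ \lambda/2+(\tfrac12-x)(\omega-\lambda).$$

By (1), the last term is nonnegative unless $Q$ is alone. It is at least $0.49(\theta-\lambda)$ if the cluster is not short.

Suppose that $Q$ is ever alone, and let $\theta_1$ be the supremum of the prices at which this happens. These prices lose at most $(\theta_1-c/2)/2$ in total. By Lemma 4.2, $g\le2$ on $(c-\theta_1,\,c/2)$. There $a-b\ge1$ and $\omega\ge3/4$, which more than repays the loss. Thus (2) gives
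$$\Phi(Q)\ge\int_0^1b+\frac12\int_I\lambda+\int_{I\cap[3/4,1]}\min\big\{0.49(\tau-\lambda),\ 0.3(\tau-c/2)\big\}\,d\tau .\tag{4}$$

For $c<1$, the first two terms plus $c$ equal
$$2-\frac c4+\frac{1-\ln2}{2}\,c^2\ \ge\ 2-\frac1{32(1-\ln2)}\ >\ 1.898 .$$

For $1\le c<2$, they equal the convex function
$$\frac52-\frac c4-\frac c2\ln\frac2c .$$
Its minimum, at $c=2/\sqrt e$, is $\frac52-e^{-1/2}>1.8934$. It exceeds $1.899$ at $c=1.05$ and at $c=1.4$, and hence outside $[1.05,1.4]$.

Inside that interval, $\tau-\lambda=\tau+c/\tau-2\ge c-1\ge0.05$ and $\tau-c/2\ge0.05$. So the last term of (4) is at least $0.015/4$, and the total exceeds $1.897$.

**Case 2: $t\ge4$.** We discard the payments. For $\theta<c$ put
$$\gamma=\min(t-g,\ t-2),\qquad u=\gamma-L-\tfrac12\mathbf 1_{Q\text{ is alone}},$$
and put $u=0$ for $\theta>c$. Note that $\gamma\ge L$ for $\theta<c$.

If $g=1$, then $a\ge\gamma+1$. If $g\ge2$, then $a\ge\gamma+1-\Pr[o=g]$. So (1) gives
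$$a-b\ \ge\ u+0.49\cdot\mathbf 1_{(I\cap[3/4,1])\setminus U}.\tag{5}$$

We claim that $\int_0^1u\ge0$. Call a price *bad* if $u<0$ there. This means that $Q$ is alone and $\gamma=L$. It suffices to prove $\int_0^{\theta_1}u\ge0$ for every bad $\theta_1$, since we may then let $\theta_1$ tend to the supremum of the bad prices.

Write $c/\theta_1=i+f$ with $i$ an integer and $0\le f<1$, and let $s=t-1-i$. Then $i,s\ge1$, and at price $\theta_1$ the block is a union of $i+1$ pieces. Lemma 4.2 gives a $z<f\theta_1$ with $\gamma\ge(s-\lfloor z/\theta\rfloor)^+$ for $\theta<\theta_1$. Therefore
$$\int_0^{\theta_1}(\gamma-L)\ \ge\ \theta_1\sum_{l=1}^s\Big(\frac{i+f}{i+l}-\frac fl\Big)=\theta_1\sum_{l=1}^s\frac{i(l-f)}{l(i+l)} .$$
The first term of the last sum is at least $(1-f)/(i+s)$, and every other term is at least $1/(2(i+s))$. So the integral is at least
$$\theta_1\,\frac{s-f}{2(i+s)}=\frac{\theta_1-\theta_0}2 .$$
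The block is never alone before $\theta_0$, so the claim follows.

Since $u\ge-1/2$, the claim and (3) give
$$\int_0^1\omega u\ \ge\ -\frac12\int_{3/4}^1\big(\theta-\tfrac34\big)\,d\theta=-\frac1{64}.$$
Substituting (5) into (2), we obtain $\Phi(Q)+c\ge F(c)+\Gamma(c)-\frac1{64}$, where
$$F(c)=c+\sum_{l=1}^{t-1}\Big(1-\frac cl\Big)^++\frac{|I|}2,\qquad \Gamma(c)=\int_{I\cap[3/4,1]}\min\{0.49\tau,\Psi(\tau)\}\,d\tau .$$

**Fact 4.6:** *For all integers $t\ge4$ and all $c\ge0$, $\ F(c)+\Gamma(c)\ge\rho t+\frac1{64}$.*

This is verified in Appendix A. It completes the proof of Lemma 4.5, and hence of Lemma 3.2. □

## 5. Lower Bounds

**Theorem 5.1:** *Unless P = NP, budgeted merging has no polynomial time $(1-1/e+\varepsilon)$-approximation for any $\varepsilon>0$.*

*Proof:* Feige [5] proved this bound for choosing $B$ sets to cover the most elements. Take the incidence graph of the set system, with weight one on sets and zero on elements. Add a weightless hub adjacent to all sets. Attach a terminal to the hub and to each element. With all weightless nodes bought, the number of merges is the number of covered elements. □

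The next result shows that the greedy step itself cannot be made lossless. A *4+ bramble-spider* [6] has at least four terminals and is formed from trees with at most four leaves by identifying one leaf of each. Its ratio is its weight divided by its number of terminals. No polynomial time method for minimizing this ratio is given in [6]. Below, OPT denotes an optimal Steiner tree.

**Theorem 5.2:** *For some $\delta>0$, both of the following tasks are NP-hard:*

1. *finding a tree with $t\ge2$ terminals and weight at most $(1+\delta)(t-1)\,w(\mathrm{OPT})/(k-1)$;*
2. *approximating the minimum ratio of a 4+ bramble-spider within a factor $1+\delta$.*

*Proof:* Petrank [12] showed that the following is NP-hard for some constant $\nu<1$, which we may take to be at least $1/2$. Given a 3-dimensional matching instance on $3n$ elements, distinguish whether it has a perfect matching or no matching of more than $\nu n$ triples.

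Take the incidence graph, with weight one on triples and zero on elements. Attach a terminal to each element. Add a node $v$ of weight $n/10$ adjacent to all triples. A perfect matching gives a Steiner tree that is a bramble-spider of ratio $11/30$. Its weight per merge tends to $11/30$ as $n$ grows.

In the other case, consider a tree with $j$ triples and $t\ge2$ terminals. If it avoids $v$, then $t\le2j+1$. Its weight per merge is then at least $1/2$, and if $t\ge4$ its ratio is at least $2/5$.

If it contains $v$, a maximal matching among its triples shows that $t\le\min(3j,\,2j+\nu n)$. Dividing $j+n/10$ by this bound gives a function of $j$ that is smallest at $j=\nu n$. So both the ratio and the weight per merge are at least $\frac13+\frac1{30\nu}>\frac{11}{30}$. □

## A. Proof of Fact 4.6

The function $F$ is continuous and linear between consecutive integers, and $\Gamma\ge0$. The required values $\rho t+1/64$ are below $2.5442$ for $t=4$ and below $3.1763$ for $t=5$.

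**Large $c$.** If $c\ge\frac34(t-1)$, then
$$F(c)\ge c+\tfrac32\Big(1-\frac c{t-1}\Big)^+\ge\tfrac34t-\tfrac38 .$$
This suffices for all $t\ge4$.

**Small $c$.** Let $c\le1$. For $t\ge5$ it suffices to check the endpoints. We have $F(0)=t-1$. Also $F(1)>3.29$ for $t=5$, and $F(1)$ grows by at least $0.8$ with each increase of $t$.

For $t=4$ we have $F(c)=3-c/2$, and $\Psi\ge11c/60$ on $[3/4,1]$. So
$$F+\Gamma\ge3-\frac c2+\frac{11c}{60}\Big(c-\frac34\Big)^+ .$$
The right side is decreasing on $[0,1]$ and exceeds $2.5458$ at $c=1$.

**Intermediate $c$.** Let $1\le c\le\frac34(t-1)$. For $\tau\in[3/4,1]$ we have $\Psi(\tau)=c\,\psi(\tau/c)$, where
$$\psi(y)=\int_{1/(t-1)}^y\Big(\tfrac45\lfloor1/\xi\rfloor-\tfrac12\Big)d\xi$$
is concave. So $\Psi(\tau)$, and hence $\Gamma$, is concave in $c$ on this range. Both ends of the range have been handled, so only integers $c\ge2$ remain. For these,
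$$F(c)=t-\frac12-c\sum_{l=c+1}^{t-1}\frac1l-\frac c{2(t-1)} .$$
The sum is at most
$$\ln\frac{t-1/2}{c+1/2}\le\ln\frac tc-\frac1{2t}-\frac1{2c}+\frac1{8c^2}.$$
Hence
$$F(c)\ge t-c\ln\frac tc-\frac1{8c}-\frac c{2t(t-1)} .\tag{6}$$

*Suppose $c\le(t-1)/2$.* Then $\theta_0\le1/2$ and $c\ge2$, so on $[3/4,1]$,
$$\Psi(\tau)\ge\frac{1.9}6+1.1\Big(\tau-\frac23\Big)\ge\frac\tau2 .$$
Thus $\Gamma=0.49\cdot\frac7{32}>0.107$, and it suffices to show $F\ge\rho t-0.09$.

- For $c=2$ and $t=5$, $F=37/12>5\rho-0.08$. With $c=2$, increasing $t$ by one adds $1-\frac2t+\frac1{t(t-1)}\ge0.65>\rho$.
- For $c\ge3$ we have $t\ge7$. Since $c\ln(t/c)\le t/e$, (6) gives $F\ge\rho t-\frac1{24}-\frac1{28}$.

*Suppose $c\ge t/2$.*

- For $t=4$ and $c=2$, $F=2.5$ and $\Gamma=\int_{3/4}^11.1(\tau-\frac23)\,d\tau>0.057$.
- For $t=5$ and $c=3$, $F=3.375$.
- For $t\ge6$ we have $c\ge3$ and $c\ln(t/c)\le(t/2)\ln2$. So (6) gives
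$$F\ge\rho t+0.0213\,t-\frac1{24}-\frac3{8t}>\rho t+0.023 .\qquad\square$$
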